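# Limits of Local Image Classification under Baddeley's Delta Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Baddeley's squared delta loss with the shortest path metric and any cutoff $c>1$. The true image, on a large square torus, is drawn from an Ising prior with $0\le\beta<\beta_c$ and is observed in Gaussian noise of large standard deviation $\sigma$. We prove that the optimal Bayes estimator is, around almost every pixel, a periodic pattern of isolated black dots. For some $a>0$, no sufficient local condition of radius $\exp(a\sigma^{4/3})$ decides more than an expected fraction $\exp(-a\sigma^{4/3})$ of its pixels. Except possibly for isolated values of $\beta$, two quantities are determined up to the constant in the exponent. The data lower the Bayes risk by $\exp(-\Theta(\sigma^{4/3}))$, and a translation invariant classifier needs radius $\exp(\Theta(\sigma^{4/3}))$ to beat the best image chosen without data.

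**Keywords:** Bayesian inference; Distance between binary images; Local algorithms; Lower bounds; Perfect codes; Random fields.

## 1 Introduction

A Bayesian classification of an image is the solution of a large minimization problem, and one hopes that most of this problem can be solved locally. For the misclassification loss all of it can, since each pixel of the Marginal Posterior Mode (MPM) is read off its own marginal. A loss that is sensitive to shape couples neighboring decisions, and it is not obvious how far the coupling reaches.

Frigessi and Rue (1997) took as loss the delta metric of Baddeley (1992), which compares distance transforms truncated at a cutoff $c$. Rue and Syversveen (1998) carried the idea over to object recognition. Frigessi and Rue found local conditions on posterior moments that fix pixels of the optimal Bayes estimator (OBE) before any simulated annealing. They strengthened these conditions by enumeration and decided about half of the pixels in their experiments. They also remarked that their own conditions leave a positive fraction undecided. This leaves open how much better conditions, or larger neighborhoods, could achieve. We know of no earlier bound that applies to all local conditions.

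We give such a bound in their model, an Ising prior with Gaussian noise, when the prior is at high temperature, $\beta<\beta_c$, and the noise level $\sigma$ is large. For every $c>1$, the fraction of pixels that any local condition can decide tends to zero as $\sigma\to\infty$, even if its radius grows like $\exp(a\sigma^{4/3})$. For $c=1$ every pixel is decided at radius zero.

The obstruction comes from the loss, since the posterior itself has exponentially decaying correlations. When little is known, the delta loss is minimized by placing exactly one black pixel within distance one of every site. There are ten ways to do this, and weak data choose among them only on a very large scale.

That scale is familiar from random field models (Imry and Ma 1975). Ding and Wirth (2023) proved that the correlation length of the planar random field Ising model at zero temperature is $\exp(\Theta(\varepsilon^{-4/3}))$ for field strength $\varepsilon$. Our exponent comes from their estimate for lattice animals, whose upper bound goes back to Leighton and Shor (1989) and to Talagrand. We also borrow their comparison of the field in a region with its perimeter. Dario, Harel, and Peled (2024) give quantitative bounds on the destruction of order in general disordered systems, and Ayuso Ventura, Chiarini, Helmuth, and Powell (2026) show that disorder destroys the crystal of the hard-core model. That local rules cannot produce rigid periodic colorings is a basic idea in distributed computing (Linial 1992). What we add is that the delta loss leads to such a system throughout the high temperature regime, together with the resulting bounds for local conditions and for the risk.

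Section 2 solves the problem without data. Section 3 shows that its solution survives weak data. Section 4 contains the bounds for local conditions. In Section 5 we find the risk of local classifiers and show that, for the risk, the exponent $4/3$ is sharp outside a discrete set of values of $\beta$. Two computations for the Ising model are left to the Appendix.

## 2 The Delta Loss without Data

Let $\Lambda=(\mathbb Z/N\mathbb Z)^2$, with $n=N^2$ sites and shortest path metric $\rho$. Images $\mathbf x\in\Omega=\{-1,+1\}^\Lambda$ and data are extended periodically to $\mathbb Z^2$. Sites with $x_i=+1$ are black and form the set $B(\mathbf x)$. We write $Q_r(i)=i+\{-r,\dots,r\}^2$ and $Q_r=Q_r(0)$. Put
$$f_i(\mathbf x)=\min\{c,\ \rho(i,B(\mathbf x))\},\qquad \Delta^2(\mathbf x,\mathbf x')=\frac1n\sum_{i\in\Lambda}\bigl(f_i(\mathbf x)-f_i(\mathbf x')\bigr)^2,$$
where $\rho(i,\emptyset)=\infty$.

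For a field $\mathbf h$ let
$$P_{\mathbf h}(\mathbf x)\propto\exp\Bigl(\beta\sum_{i\sim j}x_ix_j+\sum_ih_ix_i\Bigr).$$
The true image $\mathbf X$ has law $P_{\mathbf 0}$. The data are $\mathbf Y=\mathbf X+\sigma\mathbf Z$, where $\mathbf Z$ is an independent standard Gaussian vector. The posterior $\pi$ is then $P_{\mathbf h}$ with $\mathbf h=\mathbf Y/\sigma^2$. With $\mu_i=\mathrm E_\pi f_i(\mathbf X)$, the OBE $\mathbf x^*$ minimizes
$$L(\mathbf x)=\sum_i\bigl(f_i(\mathbf x)^2-2\mu_if_i(\mathbf x)\bigr).$$
Ties are broken uniformly at random, so the law of $(\mathbf Y,\mathbf x^*)$ is translation invariant. The risk of a classifier $\hat{\mathbf x}$ is
$$R(\hat{\mathbf x})=\mathrm E\Delta^2(\mathbf X,\hat{\mathbf x})=\mathrm Ef_0(\mathbf X)^2+\mathrm EL(\hat{\mathbf x})/n .$$
Let $R^*=R(\mathbf x^*)$, and let $R_\emptyset$ be the smallest risk of a fixed image.

**Standing assumptions.** We fix a real $c>1$ and $0\le\beta<\beta_c=\frac12\log(1+\sqrt2)$. All statements are for $\sigma\ge\sigma_0(\beta,c)$ and $N\ge N_0(\beta,c,\sigma)$. The positive constants $a,a',\gamma,\tau,C$ depend only on $\beta$ and $c$, and $C$ may change from line to line.

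Let $m=\mathrm Ef_0(\mathbf X)=\mathrm E\mu_i$ and $g(t)=t^2-2mt$. For a fixed image,
$$\mathrm EL(\mathbf x)=L_0(\mathbf x):=\sum_ig(f_i(\mathbf x)).$$

**Lemma 1** *We have $\frac12+\frac1{32}(\min\{c,2\}-1)\le m\le\min\{c/2,\ 1.33\}$.*

The proof is in Appendix A. What matters is that $m$ stays strictly between $1/2$ and $4/3$.

A *code* is one of the ten images on $\mathbb Z^2$ whose black set is $\{v:v_1+2v_2\equiv k\}$ or $\{v:v_1-2v_2\equiv k\}$ modulo 5. These are the perfect Lee codes of radius one (Golomb and Welch 1970). Call a site $i$ *regular* for $\mathbf x$ if $\mathbf x$ agrees with a code on $Q_3(i)$, and let $I(\mathbf x)$ be the number of irregular sites in $\Lambda$. At a regular site, $f_i$ is $0$ if $i$ is black and $1$ otherwise. Distinct codes differ on every $5\times5$ square, so adjacent regular sites of $\mathbb Z^2$ have the same code. In particular:

> (P) On a horizontal segment of regular sites, the black sites are exactly those whose first coordinate lies in one residue class modulo 5.

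**Lemma 2** *Let $g_*=\frac45(1-2m)$. There is $\tau>0$ such that $L_0(\mathbf x)\ge ng_*+\tau I(\mathbf x)$ for all $\mathbf x\in\Omega$.*

Proof: Let $\nu_i$ be the number of black sites among $i$ and its four neighbors. Since $g(0)=g(1)+2m-1$ and $\sum_i\nu_i=5|B(\mathbf x)|$,
$$L_0(\mathbf x)=\sum_i\Bigl(g(\max\{f_i,1\})+\frac{2m-1}5\,\nu_i\Bigr).$$
The summand equals $g_*$ if $\nu_i=1$, and is at least $g_*+(2m-1)/5$ if $\nu_i\ge2$. Suppose $\nu_i=0$. For $c\le2$ the summand is $g(c)\ge0=g_*+\frac45(2m-1)$. For $c>2$ it is at least $g(2)=g_*+(16-12m)/5$. By Lemma 1, every site with $\nu_i\ne1$ therefore contributes an excess bounded away from zero.

It remains to show that every irregular site is within bounded distance of a site with $\nu_i\neq1$. By compactness, it suffices to check the known fact that an image on $\mathbb Z^2$ with $\nu\equiv1$ is a code.

In such an image, black sites are at mutual distance at least 3. If $0$ is black, the black site next to $(1,1)$ is $(2,1)$ or $(1,2)$, and by reflection we may assume it is $(2,1)$. Then $(2,-1)$ is white, so $\nu_{(1,-1)}=1$ forces $(1,-2)$ to be black. Rotating this argument gives $(-2,-1)$ and $(-1,2)$. Each of these four sites sees the origin at one of the same four displacements, so the argument repeats there. Hence the black set contains the lattice generated by $(2,1)$ and $(1,-2)$. This is a code, and it leaves no room for another black site. $\square$

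Let $\mathbf z^\circ\in\Omega$ be the code $v_1+2v_2\equiv0$ restricted to $\{0,\dots,N-1\}^2$. It has $\nu_i=1$ away from the sides of this square, so
$$ng_*\le\min L_0\le L_0(\mathbf z^\circ)\le ng_*+CN.\tag{1}$$

## 3 Optimal Bayes Estimator for Strong Noise

We first record how the prior and the posterior mix. Ding, Song, and Sun (2023, Corollary 1.6) prove that, for $\beta<\beta_c$ and any field with values in $[-\infty,\infty]$, the means of $X_0$ in $Q_k$ under plus and minus boundary conditions differ by at most $Ce^{-\gamma k}$.

Condition $P_{\mathbf h}$ on two colorings of a set $V$, and sample the other sites one at a time with common uniform variables. Both samples lie between those obtained from the all white and the all black coloring of $V$. Applying the bound above to the largest box around $i$ that avoids $V$, and decreasing $\gamma$, we get a coupling with
$$\Pr(X_i\ne X_i')\le Ce^{-\gamma\rho(i,V)}\quad\text{for all }i.\tag{2}$$
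Since infinite fields are allowed, (2) also holds after a common conditioning on other sites. It has three immediate consequences.

- (M1) For all $\mathbf h$, $|\partial\mu_i/\partial h_j|=|\mathrm{Cov}_{\mathbf h}(f_i,X_j)|\le Ce^{-\gamma\rho(i,j)}$.
- (M2) If $U$ and $V$ are disjoint, functions of $\mathbf Y_U$ and $\mathbf Y_V$ that are bounded by one have covariance at most $C|U|e^{-\gamma\rho(U,V)}$ in absolute value.
- (M3) If two data images agree on $Q_{2r}(i)$, $r\ge1$, their posterior marginals on $Q_r(i)$ are within total variation distance $\delta_r=Cr^2e^{-\gamma r}$.

For (M1) take $V=\{j\}$. For (M2) first average over the noise. For (M3) take for $V$ the complement of $Q_{2r}(i)$.

For a square $S\subset\mathbb Z^2$ of side $k\ge7$ and a real field $\mathbf F$, define
$$\|\mathbf F\|_S=\max_{\emptyset\ne A\subseteq S}\frac{|\sum_{i\in A}F_i|}{|\partial A|},$$
where $\partial A$ is the set of edges of $\mathbb Z^2$ with exactly one end in $A$. For independent standard Gaussian variables, Ding and Wirth (2023, Theorem 1.6, Proposition 2.2 and equation (11)) prove
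$$C^{-1}(\log k)^{3/4}\le\mathrm E\max_{\emptyset\neq A\subseteq S}\frac{\sum_{i\in A}Z_i}{|\partial A|}\le\mathrm E\|\mathbf Z\|_S\le C(\log k)^{3/4}.\tag{3}$$
They consider connected sets. This is the same, because the ratio for any set is a weighted average of the ratios for its components.

Posterior moments are neither Gaussian nor independent, and we need the following extension of the upper bound.

**Lemma 3** *Suppose that $F_i(\mathbf h)$ is Lipschitz in each $h_j$ with constant $\eta e^{-\gamma\rho(i,j)/2}$, and take $\mathbf h=\mathbf Y/\sigma^2$. For a square $S$ of side $7\le k\le N$ and $u\ge0$,*
$$\Pr\Bigl(\|\mathbf F-\mathrm E\mathbf F\|_S>\frac{C\eta}\sigma\bigl((\log k)^{3/4}+u\bigr)\Bigr)\le2e^{-u^2}.$$

Proof: For $\mathbf t\in\mathbb R^S$, the function $G=\sum_it_iF_i$ has coordinatewise Lipschitz constants $d_j$ with $|\mathbf d|\le C\eta|\mathbf t|$ in Euclidean norm. Let $\bar G=\mathrm E[G\mid\mathbf X]$. Gaussian concentration gives
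$$\mathrm E[e^{G-\bar G}\mid\mathbf X]\le\exp(|\mathbf d|^2/2\sigma^2).$$

For $\bar G$ we use the coupling method of Chazottes, Collet, Külske, and Redig (2007). Flipping $X_j$ changes $\bar G$ by at most $2d_j/\sigma^2$. Reveal $\mathbf X$ site by site. By (2), the martingale increment of $\bar G$ at site $i$ is at most $C\sigma^{-2}\sum_je^{-\gamma\rho(i,j)}d_j$ in absolute value. The squares of these bounds sum to at most $C|\mathbf d|^2/\sigma^4$. Hoeffding's lemma now yields
$$\mathrm Ee^{G-\mathrm EG}\le\exp(K^2|\mathbf t|^2),\qquad K=C\eta/\sigma.$$

Talagrand's comparison theorem (Vershynin 2018, Section 8.6) says that this bound implies, for any finite set $T$ of vectors and with probability at least $1-2e^{-u^2}$,
$$\max_{\mathbf t\in T}|\langle\mathbf t,\mathbf F-\mathrm E\mathbf F\rangle|\le CK\Bigl(\mathrm E\max_{\mathbf t\in T}|\langle\mathbf t,\mathbf Z\rangle|+u\max_{\mathbf t\in T}|\mathbf t|\Bigr).$$
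Take the vectors $\mathbf 1_A/|\partial A|$, whose norm is at most $1/4$ by the isoperimetric inequality, and use (3). $\square$

We can now describe the OBE.

**Theorem 1** *There is $a>0$ such that, with*
$$\ell=\lfloor\exp(a\sigma^{4/3})\rfloor,$$
*each site is regular for $\mathbf x^*$ with probability at least $1-C/\ell$, and $0\le R_\emptyset-R^*\le C/\ell$. Moreover, there is a random variable $M=M(\mathbf Y)$ with $\mathrm EM\le Cn/\ell$ such that*
$$L(\mathbf x)\ge ng_*+\frac\tau2I(\mathbf x)-M\quad\text{for all }\mathbf x\in\Omega.\tag{4}$$

Proof: Put $\xi_i=\mu_i-m$, so that $L=L_0-2\sum_i\xi_if_i$. Divide $\Lambda$ into squares of side $\ell$, leaving over at most $2N\ell$ sites. For such a square $S$ let
$$T_S=\max_{\mathbf z}\bigl\|(\xi_if_i(\mathbf z))_i\bigr\|_S,$$
the maximum being over the ten codes. Set $t_0=\tau/(16(1+c))$. We have $(\log\ell)^{3/4}\le a^{3/4}\sigma$. So for $a$ small enough, (M1) and Lemma 3, with $u$ a small multiple of $\sigma$, give
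$$\Pr(T_S>t_0)\le20e^{-\sigma^2/C}\le1/\ell.$$

Now take any image $\mathbf x$. Let $I_S$ be its number of irregular sites in $S$, and let $A_{\mathbf z}$ be the set of regular sites of $S$ with code $\mathbf z$. An edge of $\partial A_{\mathbf z}$ either leaves $S$ or ends at an irregular site of $S$, so $\sum_{\mathbf z}|\partial A_{\mathbf z}|\le4\ell+4I_S$. On $A_{\mathbf z}$ we have $f_i(\mathbf x)=f_i(\mathbf z)$. Every site is white in some code, so $|\xi_i|\le4T_S$ on $S$. Therefore
$$2\Bigl|\sum_{i\in S}\xi_if_i(\mathbf x)\Bigr|\le8T_S\bigl(\ell+(1+c)I_S\bigr).$$
If $T_S\le t_0$, the right side is at most $8t_0\ell+\tau I_S/2$. In any case the left side is at most $2c^2\ell^2$. By Lemma 2, (4) holds with
$$M=4c^2N\ell+\sum_S\bigl(8t_0\ell+2c^2\ell^2\mathbf 1_{\{T_S>t_0\}}\bigr),$$
and $\mathrm EM\le Cn/\ell$ once $N\ge\ell^2$.

Taking expectations in (4) and using (1), we find for every classifier
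$$R(\hat{\mathbf x})-R_\emptyset\ge\frac\tau2\,\frac{\mathrm EI(\hat{\mathbf x})}n-\frac C\ell.\tag{5}$$
For $\hat{\mathbf x}=\mathbf x^*$ the left side is at most zero. Together with translation invariance, this gives the first two assertions. $\square$

From now on $\ell$ is as in Theorem 1. For comparison, when $c=1$ the rule $\hat x_i=\mathrm{sign}\,Y_i$ already improves on $R_\emptyset=1/2$ by an amount of order $1/\sigma$.

## 4 Limits of Sufficient Local Conditions

A *local test of radius $r$* is a measurable rule that assigns to each probability distribution on $\{-1,+1\}^{Q_r}$ one of the answers $+1$, $-1$ or "undecided". At site $i$ it is applied to the marginal of $\pi$ on $Q_r(i)$. The test is *valid* if, for every distribution $\pi$ on $\Omega$, the corresponding $L$ has a minimizer that agrees with all its decisions. This is what is needed in order to freeze the decided pixels.

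Any sufficient condition on the moments $\mu_j$, $j\in Q_k(i)$, is such a test with radius $k+\lceil c\rceil$. This includes Theorem 1 of Frigessi and Rue and every valid refinement by enumeration. A test may also depend on $\beta$, $\sigma$ and $N$, and may use unlimited computation.

**Theorem 2** *A valid local test of radius at most $\ell^{1/4}$ decides a given site with probability at most $2\ell^{-1/4}$.*

Proof: We may take $r=\lfloor\ell^{1/4}\rfloor$. Fix a color $\epsilon$. Let $E_i$ be the event that, given the data on $Q_{2r}(i)$, the test answers $\epsilon$ at $i$ with positive conditional probability. The probability of that answer is at most $p=\Pr(E_0)$. We assume $p\ge\ell^{-1/4}$ and derive a contradiction.

Take a square grid of spacing $5r+1$ in $\Lambda$, with $\lfloor N/(5r+1)\rfloor^2$ points. Call a grid point $i$ *marked* if $E_i$ occurs. Let $K=\lceil3\ell^{1/4}\rceil$, and form disjoint rows of $5K$ horizontally consecutive grid points. There are at least $n/(C\ell^{3/4})$ such rows.

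In a row, each residue of the first coordinate modulo 5 occurs $K$ times. By (M2), the probability that none of the $K$ points with a given residue is marked is at most
$$(1-p)^K+CKr^2e^{-\gamma r}\le e^{-3}+o(1),\qquad\sigma\to\infty.$$
Let $U$ be the number of rows that have a marked point in each of the five classes. A row has this property with probability at least $1/2$, so
$$\mathrm EU\ge n/(C\ell^{3/4}).\tag{6}$$

Now fix the data. We construct one distribution for which the test answers $\epsilon$ at all marked points at once. For each marked $i$ there is a data image that agrees with $\mathbf Y$ on $Q_{2r}(i)$ and produces the answer $\epsilon$ at $i$. Let $\pi_i$ be its posterior marginal on $Q_r(i)$. By (M3), $\pi_i$ is within $\delta_r$ of the marginal of $\pi$.

Draw an image from $\pi$, and modify it on each of the disjoint marked windows by a maximal coupling with $\pi_i$. The law $\pi'$ of the result has marginal exactly $\pi_i$ on each marked window. Each $f_j$ involves at most one window, so the moments of $\pi'$ and $\pi$ differ by at most $c\delta_r$.

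By validity, some minimizer $\mathbf x$ for $\pi'$ has color $\epsilon$ at all marked points. Comparing it with $\mathbf z^\circ$ and passing back to $\pi$ gives
$$L(\mathbf x)\le L(\mathbf z^\circ)+4c^2\delta_rn.$$
By (P), a regular segment cannot show the same color in all five residue classes. So each row counted by $U$ spans an irregular site, and $I(\mathbf x)\ge U$. From (4),
$$\frac\tau2U\le L(\mathbf z^\circ)-ng_*+M+4c^2\delta_rn.$$
This holds for all data. Taking expectations and using (1) gives $\mathrm EU\le Cn/\ell$, which contradicts (6) for large $\sigma$. Thus each color is decided with probability less than $\ell^{-1/4}$. $\square$

One might try to avoid this bound by designing a rule for this particular model, or by tolerating some wrong decisions. The next result shows that the local data do not contain the necessary information.

**Theorem 3** *For $r\le\ell^{1/4}$,*
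$$\mathrm E\Bigl(\Pr(x_0^*=+1\mid\mathbf Y_{Q_r})-\frac15\Bigr)^2\le C\ell^{-1/4}.$$

Proof: By Jensen's inequality we may take $r=\lfloor\ell^{1/4}\rfloor$. Put
$$b_i=\mathbf 1_{\{x_i^*=+1\}}-\tfrac15,\qquad\phi_i=\mathrm E[b_i\mid\mathbf Y_{Q_r(i)}].$$
By (P), the $b_i$ sum to zero over five horizontally consecutive regular sites. Theorem 1 therefore gives $|\mathrm E\phi_0|=|\mathrm Eb_0|\le C/\ell$.

Let $K=\lfloor\ell^{1/2}\rfloor$, $i_k=(5rk,0)$ and $\bar\phi=K^{-1}\sum_{k=1}^K\phi_{i_k}$. By (M2), $\mathrm{Var}\,\bar\phi\le C/K$. With probability at least $1-CKr/\ell$, the whole segment from $0$ to $i_K$ is regular, and then $b_{i_k}=b_0$ for all $k$. Hence
$$\mathrm E\phi_0^2=\frac1K\sum_{k=1}^K\mathrm E[\phi_{i_k}b_{i_k}]\le\mathrm E|\bar\phi|+\frac{CKr}\ell\le\frac C{\sqrt K}+\frac C\ell+\frac{CKr}\ell\le C\ell^{-1/4}.\qquad\square$$

Thus any guess of $x_i^*$ from the data on $Q_r(i)$ is wrong with probability at least $1/5-C\ell^{-1/8}$. Guessing white everywhere is wrong with probability at most $1/5+C/\ell$. A rule based on these data that may abstain, but almost surely never errs, can answer only where the conditional probability is $0$ or $1$. It therefore decides an expected fraction at most $C\ell^{-1/4}$ of the sites.

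## 5 The Risk of Local Classifiers

A classifier can differ from the OBE and still have nearly the same risk. Let $R_r$ be the infimum of the risk over classifiers that compute each $\hat x_i$ by applying one fixed function to the data on $Q_r(i)$. Moving window filters and convolutional networks without subsampling are of this type.

**Theorem 4** *For $1\le r\le N/4$ we have $R_r\le R^*+C/r$. For $1\le r\le\ell/C$ we have*
$$R_r\ge R_\emptyset+\frac1{Cr}.$$
*In this second range, $R_r-R^*$ is therefore of exact order $1/r$.*

Proof: We begin with the lower bound. Since $R_r$ is nonincreasing, we may assume that $r$ exceeds a large constant. For a classifier of radius $r$, let $p$ and $d$ be the probabilities that a site is black and that it is irregular. By (P), $5p\ge1-5d$. So either $d\ge1/10$ or $p\ge1/10$.

In the second case, (M2) shows that $0$ and $(5r+1,0)$ are both black with probability at least $1/200$. By (P), the segment joining them then contains an irregular site. In both cases $d\ge1/(200(5r+2))$, and (5) gives the lower bound.

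For the upper bound we optimize separately on the cells of a random partition, in the spirit of Linial and Saks (1993). We may again assume that $r$ is large. Put $k=\lfloor r/3\rfloor$ and $c'=\lceil c\rceil$. The variables $|Y_j|=|1+\sigma X_jZ_j|$ are independent with a common continuous law. Give site $i$ the label $j\in Q_k(i)$ that maximizes $|Y_j|$, and let $V_j$ be the set of sites with label $j$.

Call $i$ *interior* if all sites of $Q_{c'}(i)$ have the same label. This happens whenever the maximum over $Q_{k+c'}(i)$ falls in $Q_{k-c'}(i)$, hence with probability at least $1-C/r$.

Let $\tilde\mu_i=\mathrm E[\mu_i\mid\mathbf Y_{Q_k(i)}]$. By (M3), $|\tilde\mu_i-\mu_i|\le C/r$. For each $j$ choose a coloring $\mathbf x^j$ of $Q_{k+c'}(j)$ that minimizes $\sum_{i\in V_j}(f_i^2-2\tilde\mu_if_i)$, breaking ties in a fixed order relative to $j$. Set $\hat x_i=x_i^j$ for $i\in V_j$. Since $\mathbf x^j$ depends only on the data on $Q_{2k}(j)$, this classifier has radius $3k\le r$.

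On each cell, $\mathbf x^j$ does at least as well as $\mathbf x^*$ for the moments $\tilde\mu_i$. Also $f_i(\hat{\mathbf x})=f_i(\mathbf x^j)$ at interior sites $i\in V_j$. Summing over the cells gives $\mathrm EL(\hat{\mathbf x})\le\mathrm EL(\mathbf x^*)+Cn/r$. $\square$

We now show that the scale $\exp(a\sigma^{4/3})$ is the right one for the risk. For this the data must distinguish two codes to first order. Let $\mathbf z$ and $\mathbf z'$ be the codes $v_1+2v_2\equiv0$ and $v_1+2v_2\equiv1$. Put $s_v=f_v(\mathbf z')-f_v(\mathbf z)$, which is $1$ on $B(\mathbf z)$, $-1$ on $B(\mathbf z')$ and $0$ elsewhere. Define
$$\alpha(\beta)=\sum_{v\in\mathbb Z^2}s_v\,\mathrm{Cov}(f_0(\mathbf X),X_v)$$
for the Ising model on $\mathbb Z^2$. In Appendix B we show that $\alpha(0)\neq0$ and that $\alpha$ has only finitely many zeros in each compact subinterval of $[0,\beta_c)$.

**Theorem 5** *If $\alpha(\beta)\ne0$, there is $a'$ such that $R_\emptyset-R^*\ge\exp(-a'\sigma^{4/3})$. Consequently,*
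$$R_\emptyset-R^*=\exp(-\Theta(\sigma^{4/3})),\qquad\min\{r:R_r<R_\emptyset\}=\exp(\Theta(\sigma^{4/3})).$$

Proof: The two consequences follow from the first assertion and Theorems 1 and 4. To prove that assertion, let $k=\lceil\exp(a_1\sigma^{4/3})\rceil$, with $a_1$ to be chosen. Constants $C$ below do not depend on $a_1$, and $o(1)$ refers to $\sigma\to\infty$ with $a_1$ fixed.

Let $S$ be a square made of $k^2$ blocks of size $5\times5$, at distance more than $2c$ from the sides of $\{0,\dots,N-1\}^2$. Below, $A$ ranges over the nonempty unions of these blocks, so $\sum_{i\in A}s_i=0$. Let $\mathbf x^A$ equal $\mathbf z'$ on $A$ and $\mathbf z^\circ$ elsewhere. Except at $C|\partial A|$ sites, the $i$th term of $L$ changes by $s_i(1-2\mu_i)\mathbf 1_A(i)$. Thus
$$L(\mathbf z^\circ)-L(\mathbf x^A)\ge2\sum_{i\in A}s_i\mu_i-C|\partial A|.\tag{7}$$

Let $J(v)=\mathrm{Cov}_{\mathbf 0}(f_0,X_v)$ on the torus for $v\in Q_{\lfloor N/3\rfloor}$, and $J(v)=0$ for other $v\in\mathbb Z^2$. Write
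$$\mu_i=\sum_vJ(v)h_{i+v}+G_i(\mathbf h).$$
We treat the two parts in turn.

*The linear part.* The kernel $J$ is invariant under a quarter turn, which multiplies $v_1+2v_2$ by 2 modulo 5. So the sums of $J$ over the four nonzero residue classes are equal. It follows that
$$\sum_vJ(v)s_{j-v}=\alpha_Ns_j,\qquad\alpha_N=\sum_vJ(v)s_v.$$
By (M1) and the convergence of the torus measures, $\alpha_N\to\alpha(\beta)$ as $N\to\infty$. We obtain
$$\sum_{i\in A}s_i\sum_vJ(v)h_{i+v}=\alpha_N\sum_{j\in A}s_jh_j+\sum_vJ(v)\sum_js_{j-v}h_j\bigl(\mathbf 1_{A+v}(j)-\mathbf 1_A(j)\bigr).\tag{8}$$

The sets $A+v$ and $A$ differ in at most $(|v_1|+|v_2|)|\partial A|$ sites. The expected maximum of $|h_j|$ over $S\cup(S+v)$ is at most $C\sqrt{\log k}/\sigma=o(1)$. Since $J$ decays exponentially, the last term of (8), divided by $|\partial A|$, has expected maximal modulus $o(1)$.

For the first term, $\mathrm E[\mathbf h\mid\mathbf Z]=\mathbf Z/\sigma$, and the sums of $s_jZ_j$ over the blocks are independent $N(0,10)$ variables. Jensen's inequality and (3), applied to the lattice of blocks, give
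$$\mathrm E\max_A\frac{\alpha_N\sum_{j\in A}s_jh_j}{|\partial A|}\ge\frac{(\log k)^{3/4}}{C\sigma}\ge\frac{a_1^{3/4}}C.$$

*The remainder.* By (M1), $|\partial G_i/\partial h_j|\le Ce^{-\gamma\rho(i,j)}$. By (2), the means of $f_i$, $X_j$ and $f_iX_j$ under $P_{\mathbf h}$ have gradients in $\mathbf h$ of bounded $\ell^1$ norm. Hence
$$|\mathrm{Cov}_{\mathbf h}(f_i,X_j)-\mathrm{Cov}_{\mathbf 0}(f_i,X_j)|\le C\max_v|h_v|.$$
When $\max_v|h_v|\le\sigma^{-1/4}$ we therefore also have $|\partial G_i/\partial h_j|\le C\sigma^{-1/4}$, for $N$ large. The geometric mean of the two bounds is $C\sigma^{-1/8}e^{-\gamma\rho(i,j)/2}$.

Let $\tilde{\mathbf h}$ be $\mathbf h$ clipped to $[-\sigma^{-1/4},\sigma^{-1/4}]$. Lemma 3 gives
$$\mathrm E\|\mathbf s\,(\mathbf G(\tilde{\mathbf h})-\mathrm E\mathbf G(\tilde{\mathbf h}))\|_S\le C\sigma^{-9/8}(\log k)^{3/4}=o(1).$$
The mean $\mathrm EG_i(\tilde{\mathbf h})$ does not depend on $i$, so it cancels in sums against $s_i$ over $A$. Finally, the Gaussian tail gives
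$$\mathrm E\sum_{i\in S}|G_i(\mathbf h)-G_i(\tilde{\mathbf h})|\le Ck^2\,\mathrm E|h_0-\tilde h_0|\le Ck^2e^{-\sigma^{3/2}/4}=o(1).$$

Inserting these estimates in (7),
$$\mathrm E\max_A\frac{L(\mathbf z^\circ)-L(\mathbf x^A)}{|\partial A|}\ge\frac{a_1^{3/4}}C-C-o(1),$$
which is at least 1 for a suitable $a_1$. Since $|\partial A|\ge1$, choosing the best $A$, or making no change if none helps, lowers $L$ by at least 1 in expectation.

We can place $n/(Ck^2)$ such squares at mutual distances greater than $2c$, and their gains then add. By (1), $R^*\le R_\emptyset+C/N-1/(Ck^2)$, which proves the assertion for $N$ large. $\square$

Theorems 1 to 4 also hold when the loss uses Euclidean distance and $1<c\le5/2$, which includes the value $\sqrt5$ used by Frigessi and Rue. Only Lemmas 1 and 2 need a change. A site with $\nu_i=0$ now has $f_i\ge\min\{c,\sqrt2\}$, so $m$ is again bounded away from $1/2$. For $c\le\sqrt2$ we still have $g(c)\ge0$. For larger $c$, Appendix A gives $m\le\frac12+0.3163\,(c-1)<0.975$, and then $g(\sqrt2)-g_*>0.002$.

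We end with the limits of these results. They are asymptotic in $\sigma$, and the constants are far from optimal. They say nothing about the experiments of Frigessi and Rue, where $\sigma\le0.7$ and $\beta$ is somewhat above $\beta_c$. Sharpness of the exponent is proved for the risk only. We have not shown that a radius $\exp(a'\sigma^{4/3})$ suffices to decide most pixels exactly. That question is close to the uniqueness conjecture of Dario, Harel, and Peled (2024, Conjecture 2.1).

## A Proof of Lemma 1

Let $D_k=\{v:\rho(0,v)\le k\}$, so that $|D_k|=2k(k+1)+1$, and let $q_k$ be the prior probability that $D_k$ is all white. With $w_k=\min\{c,k+1\}-\min\{c,k\}\in[0,1]$,
$$f_0=\sum_{k\ge0}w_k\mathbf 1_{\{D_k\text{ white}\}},\qquad m=\frac12+\sum_{k\ge1}w_kq_k.\tag{9}$$
The FKG inequality gives $q_1\ge1/32$, which proves the lower bound. Since $f_0=0$ when the origin is black, $m\le c/2$.

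As $N\to\infty$, the prior converges to the unique Gibbs measure on $\mathbb Z^2$. Each $q_k$ is a positive combination of even correlations, so it increases with $\beta$ by Griffiths' inequality. It is therefore enough to prove $\sum_{k\ge1}q_k<0.829$ on $\mathbb Z^2$ at $\beta=\beta_c$.

At $\beta_c$, the correlations at displacements $(1,0)$, $(1,1)$ and $(2,0)$ are $1/\sqrt2$, $2/\pi$ and $1-4/\pi^2$ (McCoy and Wu 1973). Also $\tanh2\beta_c=1/\sqrt2$ and $\tanh4\beta_c=2\sqrt2/3$. Let $W$ be the sum of the four spins next to the origin, and $p_j=\Pr(|W|=j)$. Computing $\mathrm EW^2$ and $\mathrm E[X_0W]=\mathrm E[W\tanh\beta_cW]$ gives
$$16p_4+4p_2=8+\frac{16(\pi-1)}{\pi^2},\qquad\frac83p_4+p_2=2.$$
Hence $p_4=3(\pi-1)/\pi^2$, and
$$q_1=\frac{p_4}2\cdot\frac{1+\tanh4\beta_c}2<0.3162.$$

Now add the sites outside $D_1$ in order of increasing distance from the origin. Each new site $v$ is a corner of a $2\times2$ square whose other three sites are farther away. By FKG, the probability that $v$ is white given that all earlier sites are white is at most its probability given that everything outside this square is white. With $u=e^{-4\beta_c}=3-2\sqrt2$, summing over the sixteen colorings of the square shows that the latter is
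$$\theta=\frac{1+3u^2+2u^3+2u^4}{1+4u^2+4u^3+7u^4}<0.9617.$$
So $q_k\le q_1\theta^{2k(k+1)-4}$. For $k=1,\dots,8$ these powers of $\theta$ are at most
$$1,\ 0.732,\ 0.458,\ 0.246,\ 0.113,\ 0.044,\ 0.015,\ 0.005,$$
and the remaining ones sum to less than $0.002$. Thus $\sum_{k\ge1}q_k<0.3162\cdot2.62<0.829$. $\square$

## B The Zeros of $\alpha$

At $\beta=0$, the covariance of $\mathbf 1_{\{D_k\text{ white}\}}$ with $X_v$ is $-2^{-|D_k|}$ for $v\in D_k$ and zero otherwise. By (9),
$$\Bigl|\alpha(0)+\frac12\Bigr|\le\sum_{k\ge1}|D_k|\,2^{-|D_k|}<\frac14.$$
So $\alpha(0)\ne0$, and it suffices to show that $\alpha$ is analytic at every point of $[0,\beta_c)$.

For every $\beta$ in this interval, the Ising model has strong spatial mixing in all finite subsets of $\mathbb Z^2$ (Ding, Song, and Sun 2023, Corollary 1.8). It is therefore completely analytic in the sense of Dobrushin and Shlosman (1987). We use the following form of that property. For each fixed range, the partition functions do not vanish under sufficiently small complex perturbations of the interaction, uniformly in the volume and the boundary condition. The perturbation need not be translation invariant.

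In a square $V$ with plus boundary condition, replace $\beta$ by a nearby complex $\beta'$, and add
$$t\sum_{i\in V}s_if_i(\mathbf x)+t'\sum_{j\in V}s_jx_j$$
to the exponent. Let $\psi_V$ be the logarithm of the partition function divided by $|V|$. The functions $\psi_V$ are holomorphic in a common neighborhood of $(\beta',t,t')=(\beta,0,0)$. They are uniformly bounded at that point and their real parts are uniformly bounded above, so they are locally uniformly bounded.

For real $\beta'\in[0,\beta_c)$, the mixing bound (2) and the rotation identity in the proof of Theorem 5 give, as $V\uparrow\mathbb Z^2$,
$$\frac{\partial^2\psi_V}{\partial t\,\partial t'}(\beta',0,0)=\frac1{|V|}\sum_{i,j\in V}s_is_j\,\mathrm{Cov}_V(f_i,X_j)\longrightarrow\frac25\,\alpha(\beta').$$
By Vitali's theorem, $\alpha$ extends holomorphically to a neighborhood of $\beta$. $\square$
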